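# Pipelined Audits of Grid Computations Against Coalitions of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how the supervisor of a grid computation can identify cheaters when nothing is known about how many of its $n$ participants collude. We assume that good participants answer correctly and that the tasks sent to them stay private. The others form a fixed coalition, which has unlimited computing power and may lie selectively. Suppose each participant has answered a sufficiently large logarithmic number of randomly dealt tasks. For every fixed $\varepsilon>0$, we give an audit that takes $O(\log^2 n)$ rounds, in which the supervisor performs only $O(\log n)$ tasks itself. With probability $1-1/n$, it accuses no good participant, and the false responses of the unaccused make up at most an $\varepsilon$ fraction of the dealt tasks. We prove that both costs are optimal for $\varepsilon\le 1/12$. As an application, a grid with an unknown number $h\ge1$ of good participants can, with high probability, correctly complete all but an $\varepsilon$ fraction of $N$ tasks in $(1+\varepsilon)N/h+O(\log^3 n)$ rounds, using $(1+\varepsilon)N+O(n\log^3 n)$ responses and $O(\log^2 n)$ tasks performed by the supervisor.

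## 1 Introduction

In a grid computation, a *supervisor* hands out expensive tasks to a large population of participants, some of whom may return false results. The supervisor cannot afford to check every participant personally. Goodrich [12] showed that the participants can instead be made to check one another, by pipelining the tasks so that a response is committed before its checkers are chosen. His algorithms catch all colluding cheaters, provided that they make up at most 5% or 10% of the population. They also require that there be no *traitors*, who do their own tasks correctly but confirm the false results of others.

Neither condition is under the supervisor's control. A coalition is free to include traitors. Moreover, as Goodrich points out, one user can register under many names, and such a Sybil attack [8] can make the good participants a vanishing minority. We therefore ask what peer checking can achieve with no bound at all on the size of the coalition.

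At first the answer seems to be very little. A few spot checks tell the supervisor that many responses are false, but they do not say whose. A task with a known answer cannot simply be reused as a test, since the coalition will see that it is being reused and answer it correctly. And if only $\sqrt n$ participants are good, then in a small number of rounds almost no response can be checked by any good participant. We show that the supervisor can nevertheless assign blame reliably, and we determine how many rounds this takes.

### 1.1 Previous Related Work

The algorithms of [12] adapt parallel fault diagnosis, for which Beigel, Hurwood, and Kahale [3] give a constant-round solution. Alon, Mossel, and Pemantle [1] use expanders to diagnose almost all processors nonadaptively. These results need a good majority, and they need tests in which a good tester always recognizes a bad processor. Ringers [13] and direct sampling [10] require work from the supervisor for every participant.

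Several methods tolerate a dishonest majority by heavy replication. Refereed delegation [6] needs only one honest server, but each server runs the whole computation. Hofmeister *et al.* [15] and Rajesh, Karamchandani, and Prabhakaran [18] trade replication against tasks performed by the supervisor. They obtain exact results, with each task assigned to more participants than there are cheaters. Augustine *et al.* [2] tolerate any constant fraction of adversarial workers below one, in a different model with dependent tasks.

The closest work we know is that of Steinhardt, Valiant, and Charikar [20]. They have $n$ workers rate $n$ items, where an $\alpha$ fraction of the workers are reliable and the rest collude. With the other parameters fixed, each worker gives $\tilde O(1/\alpha^3)$ ratings and the supervisor gives only $\tilde O(1)$. Their model allows noisy ratings, and for constant $\alpha$ their costs are smaller than ours. Their bound is polynomial in $n$, however, once $\alpha\le n^{-0.01}$. They ask whether adaptivity can reduce the work. Meister and Valiant [17] need only $r=O(\log(1/\alpha))$ ratings per worker, but they assume a crowd large enough to rate all $r$-tuples of items. We know of no earlier audit in which both the rounds and the supervisor's tasks are polylogarithmic regardless of the number of cheaters.

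Our construction borrows several ideas. Committing responses before choosing checkers comes from [12], and hiding real tasks among chaff comes from Du and Goodrich [9]. De Alfaro *et al.* [7] use a hierarchy of checks to make honesty the equilibrium behavior of individually rational workers, and Kleros [16] uses appeals to juries of doubling size. Our scores derive from the quadratic scoring rule [5]. They telescope, as do those of Hanson [14] and of Resnick and Sami [19], where the true outcome of each scored item is eventually observed. One of our proofs is a leave-one-out argument of the kind used in learning theory [4].

### 1.2 Our Results

Our model is defined in Section 2. Its main assumptions are that good participants answer correctly, that their assignments are private, and that the coalition is fixed in advance. For fixed $\varepsilon>0$ and failure probability $1/n$, we prove the following.

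- **An audit for any coalition** (Theorem 5). Suppose each participant has answered $w\ge C_\varepsilon\log n$ randomly dealt tasks, with some tasks held back as chaff. In $O(\log^2 n)$ further rounds, while performing $O(\log n)$ tasks, the supervisor can accuse a set of coalition members so that at most $\varepsilon nw$ false responses belong to the unaccused.

- **Matching lower bounds** (Theorem 9). For $\varepsilon\le1/12$, every such audit has the supervisor perform $\Omega(\log n)$ tasks. It also needs $\Omega(\log^2 n)$ rounds, even if the supervisor may perform $n^{0.99}$ tasks and all answers are single bits.

- **Replication $1+\varepsilon$ in the long term** (Theorem 10). If at least one participant is good, then all but an $\varepsilon$ fraction of the tasks can be completed correctly at nearly the speed of the good participants alone. The overhead is a factor $1+\varepsilon$ plus $O(\log^3 n)$ rounds, and the supervisor performs $O(\log^2 n)$ tasks however long the computation runs.

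The algorithms treat tasks as black boxes, use no cryptography, and need no estimate of the number of good participants. Unlike those of [12], they let some false responses through and ask the supervisor to perform a few tasks. Both concessions are unavoidable when the coalition is unrestricted (see Section 3). Our constants are large, and we have not tried to optimize them.

## 2 Auditing a Grid Computation

We consider three kinds of agents.

- *The supervisor* has a finite set of tasks and wants the value $g(x)$ of each task $x$. In a *round*, it sends at most one task to each participant and collects the responses. A missing response is recorded as a special false value. The supervisor may also *evaluate* a task, that is, compute $g(x)$ itself. Its coins are private.

- *Good participants* answer every task $x$ with $g(x)$, and tell no one else about their tasks.

- *The coalition* consists of all other participants and is fixed in advance. It knows $g$, the set of tasks, the algorithm, and who is good. Its responses may depend arbitrarily on everything sent to its members up to and including the current round. It does not see the messages exchanged with good participants.

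Thus the coalition may include traitors, and it may have any size from $0$ to $n$.

An *$(\varepsilon,\delta)$-audit* first deals $w$ tasks to each participant, with all $nw$ tasks distinct. It then runs some number of *audit rounds* and *accuses* a set of participants. For every $g$ and every coalition, both of the following must hold with probability at least $1-\delta$.

1. No good participant is accused.
2. At most $\varepsilon nw$ of the original responses are false and belong to unaccused participants.

Throughout, $0<\varepsilon,\delta\le1/2$. We use the Chernoff bounds $\Pr[X\ge2\mu]\le e^{-\mu/3}$ for $\mu\ge \mathbf EX$, and $\Pr[X\le\mathbf EX/2]\le e^{-\mathbf EX/8}$. These hold for both binomial and hypergeometric $X$ (see [11]).

### 2.1 Tournaments of Tasks

Our basic tool is a knockout tournament among tasks. In the first round each task is seen by a few participants, and in the last round one task is seen by all of them and by the supervisor. A coalition that lies at the start must either keep lying until the supervisor sees it or change its story along the way. We score each response by the direction in which the story changes next.

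A tournament has a parameter $0<\lambda\le1/4$, a set of $s$ participants, and a list $P_0$ of $m=2^L\le\lambda s/12$ entries. Each entry is a task, and different entries may be the same task. Let $m_j=m/2^j$ for $0\le j\le L$.

1. For $j=0,\ldots,L$, use one round to send each participant an independent, uniformly random entry of $P_j$. If $j<L$, then after the responses arrive, pair up the entries of $P_j$ and keep one from each pair by a fair coin. The kept entries form $P_{j+1}$.

2. Evaluate the single entry $z$ of $P_L$.

3. For each $x\in P_0$, let the *verdict* on $x$ be a most frequent response to $x$ in round $0$. If there was no response, the verdict is arbitrary.

To define the scores, we use vectors indexed by possible responses, with the Euclidean norm. For $x\in P_j$, let
$$f_j(x,a)=\frac{m_j}{s}\cdot\#\{\text{responses } a \text{ to } x \text{ in round } j\},\qquad p_j(x)=\frac{f_j(x)}{\max\{1,\|f_j(x)\|\}} .$$
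Thus $p_j(x)$ is the projection of $f_j(x)$ onto the unit ball, and its coordinates lie in $[0,1]$. Let $e(x)$ be the unit vector in coordinate $g(x)$. We treat the supervisor as one more level by setting $P_{L+1}=P_L$, $m_{L+1}=1$, and $p_{L+1}(z)=e(z)$. Write $\operatorname{avg}_j$ for the average over $x\in P_j$.

For $0\le j\le L$, put $D_j(x)=p_{j+1}(x)-p_j(x)$ if $x\in P_{j+1}$, and put $D_j(x)=0$ otherwise. Let
$$V=\sum_{j=0}^L\operatorname{avg}_{j+1}\|D_j(x)\|^2 .$$
If participant $i$ gave response $a_{ij}$ to entry $x_{ij}$ in round $j$, then its *blame* is
$$b_i=1-p_0(z,g(z))-\sum_{j=0}^L\frac{m_j}{m_{j+1}}D_j(x_{ij},a_{ij})-\frac V2-2\lambda .$$
Note that $b_i\le2L+3$. After the responses are sorted, all the blames can be computed with a linear number of arithmetic operations.

### 2.2 Where the Blame Falls

In this subsection, all expectations are conditional on everything that happened before the tournament.

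For functions $\phi_j:P_j\to\mathbb R$, define
$$M[\phi_j]=\sum_{j=0}^{L-1}\left(\operatorname{avg}_{j+1}\phi_j-\operatorname{avg}_j\phi_j\right).$$
This is the total sampling error caused by the halvings, and it is linear in the sequence $(\phi_j)$. If $\phi_{L+1}(z)=1$, then telescoping gives
$$\sum_{j=0}^L\operatorname{avg}_{j+1}(\phi_{j+1}-\phi_j)=1-\operatorname{avg}_0\phi_0-M[\phi_j].\tag{1}$$
Similarly, if one function $\phi_0$ is used at every level, then
$$\phi_0(z)=\operatorname{avg}_0\phi_0+M[\phi_0].\tag{2}$$

The next lemma is where pipelining enters.

**Lemma 1** *Suppose that each $\phi_j$ takes values in $[-1,1]$ and is determined before the coins that select $P_{j+1}$ are tossed. Then $\mathbf E\,e^{tM[\phi_j]}\le e^{t^2}$ for all real $t$.*

**Proof**: Given the past, the $j$th term of $M[\phi_j]$ is a sum of $m_j/2$ independent terms $\pm(\phi_j(x)-\phi_j(x'))/m_j$, one for each pair $\{x,x'\}$. Since $\cosh y\le e^{y^2/2}$, its conditional moment generating function is at most $e^{t^2/m_j}$. Finally, $\sum_{j<L}1/m_j<1$. ∎

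We first show that no coalition can frame a good participant.

**Lemma 2** *If $i$ is good, then $\mathbf E\,e^{\lambda b_i}\le1$.*

**Proof**: Define $\tilde p_j$, $\tilde D_j$, $\tilde V$, and $\tilde b_i$ as above, but leave the responses of $i$ out of the counts in $f_j$. The factor $m_j/s$ is unchanged.

Projection onto a convex set does not increase distances, so $\|p_j(x)-\tilde p_j(x)\|\le m_j/s$ for $j\le L$, while $\tilde p_{L+1}=p_{L+1}$. Hence
$$\sum_j\max_x\|D_j(x)-\tilde D_j(x)\|\le3m/s.$$
The vectors $D_j(x)$ and $\tilde D_j(x)$ have norm at most $\sqrt2$, so $|V-\tilde V|\le9m/s$. Therefore
$$|b_i-\tilde b_i|\le(1+6+4.5)\,m/s\le\lambda .\tag{3}$$

Think of the entries sent to $i$ as being chosen by independent uniform positions in the lists $P_0,\dots,P_L$. Let $\mathcal G$ consist of all the other randomness in the tournament, including the coalition's. The coalition never sees the positions of $i$, so $\mathcal G$ determines all the lists and all the vectors $\tilde p_j(x)$.

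Put $t_j(x)=\tilde p_j(x,g(x))$, and let
$$X_j=\frac{m_j}{m_{j+1}}\tilde D_j(x_{ij},g(x_{ij})).$$
Given $\mathcal G$, the $X_j$ are independent and lie in $[-2,2]$, and
$$\mathbf E[X_j\mid\mathcal G]=\operatorname{avg}_{j+1}(t_{j+1}-t_j),\qquad \mathbf E[X_j^2\mid\mathcal G]\le2\operatorname{avg}_{j+1}\|\tilde D_j(x)\|^2 .$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, and then (1), we get
$$\mathbf E\left[e^{-\lambda\sum_jX_j}\mid\mathcal G\right]\le\exp\left(-\lambda\left(1-\operatorname{avg}_0t_0-M[t_j]\right)+2\lambda^2\tilde V\right).$$
Now $\tilde b_i=1-t_0(z)-\sum_jX_j-\tilde V/2-2\lambda$, and $2\lambda^2\le\lambda/2$. By (2), it follows that
$$\mathbf E\left[e^{\lambda\tilde b_i}\mid\mathcal G\right]\le\exp\left(\lambda M[t_j-t_0]-2\lambda^2\right).$$
Lemma 1 gives $\mathbf E\,e^{\lambda\tilde b_i}\le e^{-\lambda^2}$, and (3) completes the proof. ∎

The population as a whole, on the other hand, cannot escape blame for wrong verdicts.

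**Lemma 3** *Let $\eta$ be the fraction of entries of $P_0$ whose verdicts are wrong. Then*
$$\frac1s\sum_ib_i\ \ge\ \frac\eta4-2\lambda+Z,$$
*where $Z$ is a random variable with $\mathbf E\,e^{tZ}\le e^{t^2}$ for all real $t$.*

**Proof**: For $x\in P_{j+1}$, we claim that $\langle f_j(x),D_j(x)\rangle\le\langle p_j(x),D_j(x)\rangle$. This is an equality if $\|f_j(x)\|\le1$. Otherwise $p_j(x)$ is a unit vector, so the right side equals $\langle p_j(x),p_{j+1}(x)\rangle-1\le0$, and the left side is $\|f_j(x)\|$ times this quantity. Consequently,
$$\begin{aligned}\frac1s\sum_i\frac{m_j}{m_{j+1}}D_j(x_{ij},a_{ij})&=\operatorname{avg}_{j+1}\langle f_j,D_j\rangle\le\operatorname{avg}_{j+1}\langle p_j,D_j\rangle\\&=\tfrac12\operatorname{avg}_{j+1}\left(\|p_{j+1}\|^2-\|p_j\|^2-\|D_j\|^2\right).\end{aligned}$$
Sum over $j$, apply (1) to $\phi_j=\|p_j\|^2$, and apply (2) to the function $p_0(x,g(x))$. The terms involving $V$ cancel, and we obtain
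$$\frac1s\sum_ib_i\ \ge\ \tfrac12\operatorname{avg}_0\|e(x)-p_0(x)\|^2-2\lambda+Z,\qquad Z=M\left[\tfrac12\|p_j(x)\|^2-p_0(x,g(x))\right].$$
Lemma 1 applies to $Z$. If the verdict on $x$ is wrong, then some other coordinate of $p_0(x)$ is at least $u=p_0(x,g(x))$. In that case $\|e(x)-p_0(x)\|^2\ge(1-u)^2+u^2\ge1/2$, which gives the stated bound. ∎

### 2.3 Turning Blame into Accusations

We now combine tournaments into a procedure, *Resolve*, which either answers a set of tasks accurately or removes more than half of the participants. Its input consists of $s$ participants, $N$ tasks, an accuracy $\varepsilon$, and a confidence parameter $\ell\ge\ln(2s)$. Let $\lambda=\varepsilon/200$.

1. If $\lambda s<24$, evaluate all $N$ tasks and return. Otherwise, let $m$ be the largest power of two that is at most $\lambda s/24$.

2. Let $r_0=\lceil\ell/\lambda^2\rceil$. Make a list containing $\kappa=\lceil r_0m/N\rceil$ copies of each task. Cut it into $r=\lceil \kappa N/m\rceil$ blocks of $m$ entries, padding the last block with arbitrary input tasks.

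3. Run a tournament on each block in turn, using the participants not yet accused. Accuse a participant once its total blame in this call reaches $\ell/\lambda$. Halt if more than $s/2$ participants have been accused.

4. For each task, return a most frequent verdict among its $\kappa$ copies.

**Lemma 4** *Resolve makes $O(N/(\varepsilon s)+\ell/\varepsilon^2)$ evaluations and uses at most $1+\log_2s$ rounds per evaluation. With probability at least $1-(s+1)e^{-\ell}$, it accuses no good participant, and it either accuses more than $s/2$ participants or returns at most $\varepsilon N$ wrong answers.*

**Proof**: The claims are immediate if Step 1 returns. Otherwise, the costs follow from $r\le r_0+N/m+1$ and $m>\lambda s/48$. Every tournament has at least $s/2$ participants, so the condition on $m$ in Section 2.1 holds.

By Lemma 2, the exponential of $\lambda$ times a good participant's total blame is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it ever reaches $e^\ell$ with probability at most $e^{-\ell}$.

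Suppose the $t$th tournament has $\beta_ts$ participants, and let $\eta_t$ and $Z_t$ be as in Lemma 3. Set $\beta_tZ_t=0$ if this tournament is not run. Conditioning on one tournament at a time gives $\mathbf E\exp(-\lambda\sum_t\beta_tZ_t)\le e^{\lambda^2r}$. So, except with probability $e^{-\ell}$,
$$-\sum_t\beta_tZ_t\le\lambda r+\ell/\lambda .$$

Suppose that this holds and that the procedure does not halt, so $1/2\le\beta_t\le1$ for all $t$. No participant's total blame exceeds $\ell/\lambda+2L+3\le2\ell/\lambda$, since an accused participant collects no more. Summing Lemma 3 with weights $\beta_t$ gives
$$\frac18\sum_t\eta_t\ \le\ \frac{2\ell}\lambda+2\lambda r-\sum_t\beta_tZ_t\ \le\ \frac{3\ell}\lambda+3\lambda r\ \le\ 6\lambda r,$$
where the last step uses $r\ge r_0$. Hence at most $48\lambda rm\le96\lambda \kappa N$ verdicts are wrong. Each wrong answer in Step 4 requires at least $\kappa/2$ wrong verdicts, so there are at most $192\lambda N\le\varepsilon N$ wrong answers. ∎

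### 2.4 The Audit

It remains to compare the participants' original responses with the answers from Resolve. The danger is that the coalition steers the few wrong answers onto the tasks of a good participant. We prevent this by mixing in tasks that were dealt to no one.

Let $\ell=\ln(4n^2/\delta)$ and $w_0=\lceil48\ell/\varepsilon\rceil$. Let $w\ge w_0$, and take $n(w+w_0)$ distinct tasks.

1. Deal $w$ tasks to each participant uniformly at random, and collect the responses. The remaining $nw_0$ tasks are the *chaff*.

2. For each participant $i$, choose a uniformly random sample $Y_i$ of $w_0$ of its tasks. Let $X$ be the union of the samples and the chaff, listed in an order that depends only on the set $X$.

3. Call Resolve on $X$, with accuracy $\varepsilon/32$ and confidence parameter $\ell$, using the unaccused participants. Repeat until a call returns answers. If at most $\varepsilon n$ participants remain unaccused before this happens, end the audit.

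4. Accuse each participant $i$ whose original responses differ from the returned answers on at least $\varepsilon w_0/8$ tasks of $Y_i$.

This gives our main theorem.

**Theorem 5** *For every $w\ge\lceil48\varepsilon^{-1}\ln(4n^2/\delta)\rceil$, the algorithm above is an $(\varepsilon,\delta)$-audit. It makes $O(\varepsilon^{-3}\log(n/\delta))$ evaluations and uses $O(\varepsilon^{-3}\log(2n)\log(n/\delta))$ audit rounds.*

**Proof**: Each call to Resolve has more than $\varepsilon n$ participants, and fewer than half as many as the previous call. Since $|X|=2nw_0$, Lemma 4 bounds the total number of evaluations by
$$O\left(w_0/\varepsilon^2+\ell\log(1/\varepsilon)/\varepsilon^2\right)=O(\ell/\varepsilon^3).$$
The bound on rounds follows. There are at most $n$ calls, so they all satisfy Lemma 4 except with probability $n(n+1)e^{-\ell}$. In that case, any returned set of answers has at most $\varepsilon nw_0/16$ errors.

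Consider a good participant $i$, and let $U$ be the union of $Y_i$ and the chaff. Condition on the tasks and samples of the other participants, on the set $U$, on the coalition's randomness, and on the coins of Step 3. These determine $X$ and the whole of Step 3, while $Y_i$ remains a uniformly random $w_0$-subset of $U$. If there are at most $\varepsilon nw_0/16$ errors, then they make up at most an $\varepsilon/16$ fraction of $U$. So Step 4 accuses $i$ with probability at most $e^{-\varepsilon w_0/48}\le e^{-\ell}$.

Now let $i$ be any participant. Let $F_i$ be the fraction of its original responses that are false, and let $\hat F_i$ be the corresponding fraction in $Y_i$. If $F_i\ge\varepsilon/2$, then $\hat F_i\ge F_i/2$ except with probability $e^{-\varepsilon w_0/16}\le e^{-\ell}$. We may therefore assume that $F_i\le2\hat F_i+\varepsilon/2$ for all $i$.

If the audit ends in Step 3, then the unaccused participants gave at most $\varepsilon nw$ original responses in all. Otherwise, each false sampled response either differs from the returned answer or belongs to a task whose returned answer is wrong. Summing over the unaccused, we get $\sum\hat F_i\le\varepsilon n/8+\varepsilon n/16$, and so $\sum F_i\le\varepsilon n$, as required.

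The total failure probability is at most $(n(n+1)+2n)e^{-\ell}\le\delta$. ∎

## 3 The Cost of Avoiding False Accusations

Our audit spends one logarithmic factor on the depth of a tournament and another on confidence. One might hope to overlap the two. In this section we show that their product is necessary, even when $g$ takes values in $\{0,1\}$.

Fix a constant $0<c<1$, let $n$ be large, and let $1/n\le\delta\le1/100$. Consider any $(1/12,\delta)$-audit, with any $w\ge1$, that uses at most $R$ audit rounds and at most $q\le n^{1-c}$ evaluations.

The bound on $q$ is easy. Let all participants always answer $0$. If $g$ is identically zero, they may all be good, so no one is accused with probability at least $1-\delta$. If $g$ is uniformly random, then for each setting of its coins the supervisor sees the same run with probability at least $2^{-q}$. But now a third of the original responses are false, except with probability $e^{-n/18}\le\delta$. Therefore
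$$2^{-q}(1-\delta)\le2\delta.\tag{4}$$
A similar example explains why some false responses must be tolerated. If everyone gives the same wrong answer to just one task, the supervisor can notice only by evaluating that task.

### 3.1 A Coalition That Concedes Slowly

To bound $R$, we describe a coalition that moves gradually toward the truth as a task is sent to more of its members. In this section, let
$$L=\left\lfloor\tfrac c4\log_2n\right\rfloor,\qquad k_j=2^j\lceil n^{c/4}\rceil,\qquad d_j=\frac14\left(\frac{L-j}L\right)^3\qquad(0\le j\le L).$$
We may assume that $R\le L^2$, since otherwise $R=\Omega(\log^2n)$ already. For $1\le j\le L$, let
$$\tau_j=\frac{d_{j-1}-d_j}{1-2d_j}\le\frac{2(L-j+1)^2}{L^3}.$$
We make the following choices independently for each task $x$.

1. Choose bits $y_0,\ldots,y_L$, where $y_0$ is uniform and, independently for each $j$, we have $y_j\ne y_{j-1}$ with probability $\tau_j$. Set $g(x)=y_L$.

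2. For $1\le j\le L$, choose a *threshold* $T_j$ uniformly from $\{k_{j-1}+1,\ldots,k_j\}$.

Let $\pi_j(a)=\Pr[g(x)=a\mid y_0,\ldots,y_j]$. By the choice of the $\tau_j$, this equals $1-d_j$ if $a=y_j$, and it equals $d_j$ otherwise.

The *count* of $x$ is the number of coalition members that have received it, up to and including the current round. Its *level* is the number of its thresholds that are at most its count. A member that first receives $x$ when its level is $j$ draws a response independently from $\pi_j$. If asked again, it repeats that response, and we count the response only once. The response *dissents* if it differs from $y_j$.

This is a legal strategy, since a coalition that knows $g$ can sample the other bits conditionally on it. The guarantees of the audit hold for every $g$, so they also hold for this random $g$.

In *world $0$*, everyone belongs to the coalition. In *world $i$*, participant $i$ is the only good participant. The level of a task is $0$ when it is dealt, so in world $0$ the original responses are false independently with probability $3/8$. With probability $1-o(1)$, at least $nw/3$ of them are false, and then a correct audit must accuse at least $n/4$ participants. Hence
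$$\text{the expected number accused in world } 0 \text{ is at least } n/5.\tag{5}$$

Let $J(x)$ be the final level of $x$ in world $0$. Each task is dealt at most once, so the final counts that exceed $1$ add up to at most $2nR$. A task with $J(x)\ge1$ has count greater than $k_{J(x)}/2$. Therefore
$$\sum_x\sum_{j=1}^{J(x)}k_j\le8nR.\tag{6}$$

### 3.2 Comparing the Worlds

A *transcript* of world $0$ records the supervisor's coins, all thresholds, all responses, the results of all evaluations, and the bits $y_0,\ldots,y_{J(x)}$ of each task $x$. It determines who is accused.

A *flip* of $x$ is an index $1\le f\le J(x)$ with $y_f\ne y_{f-1}$. It *follows* the responses to $x$ that were given at levels below $f$, of which there are fewer than $k_f$. Let $G=\lceil4\log_2L\rceil$. The flip is *old* if $f\le J(x)-G$, and it is *late* if $f>L-2G$.

We set aside the participants about whom the supervisor may have strong evidence. Say that $i$ is *marked* if one of the following occurs.

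- (a) In some round, a task that $i$ has received, then or earlier, has count equal to one of its thresholds.
- (b) Participant $i$ responds, at a level below $L$, to a task that is evaluated at some time.
- (c) A response of $i$ to a task that is never evaluated is followed by an old or late flip.
- (d) Participant $i$ dissents on a task with final level $L$.

Suppose that $a$ is a response given at level $j$ to a task that is never evaluated and has final level $J<L$. Define its *cost* to be $\max\{0,\ln(\pi_j(a)/\pi_J(a))\}$. All other responses have cost $0$. Let $C_i$ be the total cost of the responses of $i$.

**Lemma 6** *If $i$ is unmarked in a transcript, then the probability of that transcript in world $i$ is at least $e^{-C_i}$ times its probability in world $0$.*

**Proof**: Since (a) does not occur, leaving $i$ out of the counts changes no level at any time. The supervisor's actions are determined by its coins and by what it has seen. So, given the coins and thresholds, the probability of the transcript in either world is a product over tasks.

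In world $0$, the factor for a task $x$ with final level $J$ is the product of three things: the probability of $y_0,\ldots,y_J$; the term $\pi_J(g(x))$, if $x$ is evaluated; and a term $\pi_j(a)$ for each response $a$ given at a level $j$.

In world $i$, only the term for the response of $i$ changes, because that response is now $g(x)$. If $x$ is not evaluated, the term becomes $\pi_J(a)$. If $x$ is evaluated, it becomes the indicator that $a=g(x)$.

If $x$ is evaluated, then $i$ responded at level $L$, since (b) does not occur, and so the new term is $1$. If $x$ is not evaluated and $J=L$, then every flip of $x$ is old or late. Since (c) and (d) do not occur, we have $a=y_j=y_L$, and again the new term is $1$. The remaining terms are accounted for by $C_i$. ∎

The rest of the analysis takes place in world $0$. We need two facts.

First, let $\mathcal E$ be the event that every task has at most $5d_jk_j$ dissents at each level $j<L$. The original response to a task contributes at most $1\le d_jk_j$ dissents. At most $nR$ tasks are sent in the audit rounds. Each gets fewer than $2k_j$ responses at level $j$, and each of these dissents with probability $d_j$, independently of the past. By the Chernoff bound,
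$$\Pr[\text{not }\mathcal E]\le nRL\,e^{-k_0/(6L^3)}=o(1).$$

Second, for any fixed weights $\omega_f\ge0$,
$$\mathbf E\sum_{x\text{ never evaluated}}\ \sum_{\text{flips }f\text{ of }x}k_f\,\omega_f\ \le\ 8nR\,\max_f\tau_f\omega_f .\tag{7}$$
To see this, consider the event that $x$ reaches level $f$ without yet having been evaluated. Until $x$ reaches that level or is evaluated, nothing in the run depends on whether $y_f\ne y_{f-1}$. Given the event, then, $f$ is a flip with probability $\tau_f$. The event implies $J(x)\ge f$, so (7) follows from (6).

**Lemma 7** *The expected number of marked participants is $o(n)$.*

**Proof**: For (a), fix $x$ and $j$, and fix all the randomness except $T_j$. Call the run with $T_j=k_j$ the reference run. The run with any other value of $T_j$ agrees with it until the tasks have been sent in the first round where the count of $x$ is at least $T_j$. So whether the count ever exceeds $k_{j-1}$ does not depend on $T_j$. Moreover, the count can equal $T_j$ only if $T_j$ is one of the at most $R$ counts greater than $1$ in the reference run.

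At most $2nR/k_{j-1}$ tasks have a count exceeding $k_{j-1}$, and each equality marks at most $k_j$ participants. The expected number marked by (a) is therefore at most
$$\sum_{j=1}^L\frac{2nR}{k_{j-1}}\cdot\frac R{k_{j-1}}\cdot k_j\le\frac{8nR^2}{k_0}.$$

Case (b) marks at most $qk_L\le2n^{1-c/2}$ participants.

For (c), old flips follow at most $k_{J(x)}/L^4$ responses to $x$, for a total of at most $8nR/L^4$ by (6). Late flips have $\tau_f\le8G^2/L^3$, so by (7) they follow $O(nRG^2/L^3)$ responses in expectation.

For (d), when $\mathcal E$ holds, a task with final level $L$ has at most $\sum_{\Delta=1}^L5d_{L-\Delta}k_{L-\Delta}=O(k_L/L^3)$ dissents. The total is $O(nR/L^3)$ by (6).

Each of these bounds is $o(n)$, because $R\le L^2$. The failure of $\mathcal E$ contributes another $o(n)$. ∎

**Lemma 8** *Let $C$ be the sum of $C_i$ over the unmarked participants if $\mathcal E$ holds, and let $C=0$ otherwise. Then $\mathbf E\,C=O(nR/L)$.*

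**Proof**: Only responses at levels $j<J<L$ can have positive cost, where $J$ is the final level of the task.

First consider such a response that is followed by no flip. Its cost is $0$ unless it dissents, in which case its cost is $\ln(d_j/d_J)$. Put $u=L-J\ge1$ and $\Delta=J-j\ge1$. Then
$$d_j\ln\frac{d_j}{d_J}\le\frac{u+\Delta}{4L}\cdot\frac{3\Delta}u\le\frac{3\Delta^2}{2L}.$$
When $\mathcal E$ holds, the total cost of these responses to one task is at most $\sum_{\Delta\ge1}5k_J2^{-\Delta}\cdot3\Delta^2/(2L)=O(k_J/L)$. By (6), the sum over all tasks is $O(nR/L)$.

Any other response of positive cost from an unmarked participant is followed by a flip $f$ that is neither old nor late. Then $L-J>L-f-G\ge(L-f)/2$, so $d_J\ge d_f/8$. The cost of the response is thus at most $\omega_f=\ln(8/d_f)$. Writing $v=(L-f)/L\in(0,1]$, we have
$$\tau_f\omega_f\le\frac{8v^2}L\ln\frac{32}{v^3}=O(1/L).$$
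Now apply (7), with $\omega_f=0$ for $f>L-2G$. ∎

We can now finish the argument. Let $K=\frac12\ln(1/\delta)$. In world $i$, participant $i$ is accused with probability at most $\delta$. By Lemma 6, the probability in world $0$ that $i$ is accused, is unmarked, and has $C_i\le K$ is at most $e^K\delta=\sqrt\delta\le1/10$. By Lemmas 7 and 8, the expected number of participants that are marked or have $C_i>K$ is $o(n)+O(nR/(LK))$. Comparing with (5), we get
$$\frac n5\le\frac n{10}+o(n)+O\left(\frac{nR}{LK}\right),$$
so $R=\Omega(LK)$. Together with (4), this proves the following.

**Theorem 9** *Fix $0<c<1$, let $n$ be sufficiently large, and let $1/n\le\delta\le1/100$. Every $(1/12,\delta)$-audit that makes at most $n^{1-c}$ evaluations needs, in the worst case, $\Omega(\log n\,\log(1/\delta))$ audit rounds and $\Omega(\log(1/\delta))$ evaluations. This holds for every $w\ge1$, even for tasks with one-bit answers.*

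For $\delta=1/n$ and fixed $\varepsilon\le1/12$, both bounds match Theorem 5.

The bound on rounds does not hinge on the possibility that nobody is good. Suppose that $h$ good participants are promised, where $hw\le n^{1-c}$. A supervisor can play those participants itself with $h(w+R)$ extra evaluations. Applying Theorem 9 to the other $n-h$ participants, with $c/2$ in place of $c$, gives the same bound on rounds for $\varepsilon=1/24$.

## 4 Efficient Replication in Long-Term Computations

We now use audits to carry out a whole computation of $N$ distinct tasks with $n\ge2$ participants, of whom an unknown number $h\ge1$ are good. The work of an accused participant has to be redone, so we proceed in batches that are small enough to keep this loss low.

Let $B=\lfloor\varepsilon N/(2+\ln n)\rfloor$. If $B=0$, the supervisor evaluates all $N=O(\varepsilon^{-1}\log n)$ tasks. Otherwise, put
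$$E=1+\log_2n+8(2+\ln n)/\varepsilon,\qquad\ell=\ln(4n^2E/\delta),\qquad w_0=\lceil192\ell/\varepsilon\rceil .$$
Accused participants are removed permanently. While at least $B$ tasks are unfinished and some participant remains, we run an *epoch* of one of two kinds. Let $s$ be the number of remaining participants.

1. If $B<4sw_0$, call Resolve on $B$ unfinished tasks, with accuracy $\varepsilon/4$ and confidence parameter $\ell$. If it returns answers, accept them.

2. If $B\ge4sw_0$, let $w=\lfloor B/s\rfloor-w_0$. Run the audit of Section 2.4 on $s(w+w_0)$ unfinished tasks, with accuracy $\varepsilon/4$ and this value of $\ell$. Accept the original responses of the unaccused participants. The other tasks, including the chaff, remain unfinished.

Finally, we deal the fewer than $B$ leftover tasks evenly to the remaining participants and accept their responses unchecked.

At most $1+\log_2n$ epochs remove more than half of the remaining participants. Every other epoch finishes at least $B/4$ tasks, because $sw\ge B-s-sw_0\ge B/2$ in the second case. Since $B\ge\varepsilon N/(2(2+\ln n))$, there are at most $E$ epochs. Given the past, each epoch fails with probability at most $4n^2e^{-\ell}=\delta/E$, by Lemma 4 or Theorem 5. Suppose that none fails, so that $s\ge h$ throughout.

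Each epoch makes $O(\ell/\varepsilon^3)$ evaluations and spends $O(\ell\varepsilon^{-3}\log n)$ rounds in tournaments. For epochs of the first kind, this follows from $B<4sw_0$.

If an epoch removes a fraction $\gamma$ of the remaining participants, it discards at most $\gamma B$ responses to dealt tasks. The product of $1-\gamma$ over all epochs is at least $1/n$, so the sum of these fractions is at most $\ln n$. The accepted results and the discarded responses therefore number at most $N+B\ln n\le(1+\varepsilon)N$. Every round of dealing, except possibly the last, hands out at least $h$ tasks.

The number of wrong results accepted is at most $(\varepsilon/4)(1+\varepsilon)N+B\le\varepsilon N$. We have proved the following.

**Theorem 10** *Suppose that $h\ge1$ of $n\ge2$ participants are good, where $h$ is unknown to the supervisor. There is an algorithm for $N$ distinct tasks with the following properties, where $T=O(\varepsilon^{-4}\log^2n\,\log(n/(\varepsilon\delta)))$. With probability at least $1-\delta$:*

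- *it removes no good participant and outputs at most $\varepsilon N$ wrong results;*
- *it uses at most $(1+\varepsilon)N/h+T$ rounds and at most $(1+\varepsilon)N+nT$ responses;*
- *it makes $O(\varepsilon^{-4}\log n\,\log(n/(\varepsilon\delta)))$ evaluations.*

The good participants alone would need $N/h$ rounds and $N$ responses to perform every task once. An attacker who registers many pseudonyms before the computation begins increases $n$, but this affects the bounds on rounds and evaluations only through powers of $\log n$.

## 5 Conclusion and Future Directions

We have shown that peer checking does not require the good participants to be any particular fraction of the grid. It is enough that their assignments are private, that the supervisor performs a logarithmic number of tasks, and that a small constant fraction of false responses can be tolerated. Under these conditions, an audit with failure probability $1/n$ takes $\Theta(\log^2n)$ rounds.

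Several questions remain. We do not know the best dependence on $\varepsilon$, or whether the additive $O(\log^3n)$ rounds in Theorem 10 can be reduced. It would also be useful to handle good participants who occasionally err, and grids that admit new participants during the computation.
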